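# The Exact Approximation Exponent of Oblique Decision Trees for Two Gaussian Classes, and Its Gap to Voronoi Networks With Biases

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krishna, Thathachar, and Ramakrishnan bounded the approximation errors of Voronoi networks (Vnets) and decision trees by the same quantity, and inferred that the two models are equally efficient. We determine the true rate of oblique trees, up to logarithmic factors, on every fixed problem with two nonsingular Gaussian classes. Suppose the Bayes boundary has $p\ge1$ principal curvatures of one sign and $q\le p$ of the other. The best tree with $l$ leaves has excess risk $l^{-2/\tau+o(1)}$, where $2\tau$ equals $p$ if $q=0$, $p+q/(p-1)$ if $0<q<p$, and $p+1$ if $q=p$. Trees of logarithmic depth achieve only the classical rate $l^{-4/(p+q)+o(1)}$. Vnets with $K$ centers and one bias per center achieve $K^{-4/p}$, and for each $(p,q)$ there is a Gaussian problem on which they need no biases to do so. Thus trees are polynomially less efficient than Vnets with biases on every saddle-shaped Gaussian boundary. Yet trees beat the classical rate exactly when $q\ge1$ and $p+q\ge4$, and they need polynomial depth to reach their own optimum.**

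***Index Terms*—Approximation error, binary space partitions, decision trees, nearest-prototype classifiers, pattern recognition.**

## I. Introduction

Oblique decision trees [2], [3] and nearest-prototype classifiers both cut the feature space into convex cells and label each cell. A tree forms its cells by successive hyperplane cuts. A prototype classifier forms them all at once, as Voronoi regions. It is natural to ask which model needs fewer cells for a given accuracy.

Krishna, Thathachar, and Ramakrishnan [1] proposed to make such comparisons analytically. They bounded the approximation error of both models by counting the grid cells that meet the Bayes boundary. On a smooth boundary in $\Re^d$ this gives order $K^{-1/d}$ for $K$ cells in either model. Equal upper bounds do not settle the comparison, which needs matching lower bounds. We supply them for the basic problem of statistical pattern recognition, two Gaussian classes [4].

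### A. A Note on Terminology

As in [1], a nearest-prototype classifier is a *Voronoi network* (Vnet), and its prototypes are *Vcenters*. "Tree" always means an oblique tree with class labels at its leaves. The problem, including its dimension, is fixed while the size of the classifier grows.

### B. Approximation Error of Trees

The classical way to approximate a smooth $n$-dimensional boundary within distance $\varepsilon$ uses one flat piece per patch of diameter $\sqrt\varepsilon$, and so $\varepsilon^{-n/2}$ pieces. This order is optimal for strictly curved convex bodies [5], [6]. It is attained by dyadic trees with one oblique cut per terminal cube [7], [8]. It is also the order of optimal triangulations of a two-dimensional saddle [9]. Upper bounds for oblique regression trees on other function classes appear in [10].

The closest lower bounds known to us are three-dimensional. Chazelle [11] used a hyperbolic paraboloid to force quadratically many convex pieces, and Paterson and Yao [12] obtained a quadratic lower bound for binary space partitions from such a configuration.

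We show that in general the exponent of trees is neither the classical one nor that of arbitrary convex partitions. The upper bound uses long decision lists [13] that peel thin layers alternately from the two sides of the boundary. Links between decision lists and nearest neighbor rules on the Boolean cube are studied in [14].

The main work is the lower bound. A leaf that follows the boundary over a large region needs many cuts to shape it. We prove that the ordering of the cuts in a tree limits how far other leaves can reuse them. The proof borrows the heavy-path decomposition [15] and a version of Wolff's two-ends reduction [16].

Sections II and III define the models and the problem. Section IV proves the main theorem, and Section V draws consequences. Section VI treats Vnets. Sections VII and VIII give limitations and a summary. The geometric lemmas are proved in the Appendices.

## II. Oblique Trees and Voronoi Networks

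Each internal node of a tree tests the sign of an affine function, and each leaf has a label in $\{-1,+1\}$. We identify a leaf with the convex set of inputs that reach it. We write $l$ for the number of leaves and $D$ for the depth. The rules computed by trees with at most $l$ leaves form the class $\mathcal T_l$. A *decision list* is a tree in which one outcome of every test is a leaf.

A Vnet with Vcenters $c_1,\dots,c_K$ gives $x$ the label of the index minimizing $|x-c_i|^2$, with ties going to the least index. A *Vnet with biases* minimizes $|x-c_i|^2+b_i$ instead. Its cells form a power diagram [17]. Equivalently, it is an ordinary Vnet with one constant feature appended: make all $b_i\ge0$ by a common shift, and use Vcenters $(c_i,\sqrt{b_i})$ with input $(x,0)$.

## III. Problem Formulation

The classes have priors $\pi_\pm>0$ and Gaussian densities $f_\pm$ on $\Re^d$ with nonsingular covariances. The Bayes rule is $v^*=\operatorname{sign}g$, where $g=\ln(\pi_+f_+/\pi_-f_-)$ is a polynomial of degree at most two. Let $R[v]$ be the probability of misclassification of a rule $v$, and let $P_X$ be the law of the features. The *excess risk* is

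$$\mathcal E[v]=R[v]-R[v^*]=\int_{\{v\ne v^*\}}\tanh(|g|/2)\,dP_X. \tag{1}$$

*Definition III.1:* Let $\Phi$ be the quadratic form on $\Re^{d+1}$ with $\Phi(1,x)=g(x)$. The problem, or the polynomial $g$, has *type* $(p,q)$ if $\Phi$ has $p+1$ negative and $q+1$ positive eigenvalues. □

Exchanging labels, we take $p\ge q$. If $\Phi$ is semidefinite, a constant rule is optimal. If $p=q=0$, then $g$ is a product of two affine functions and four leaves suffice. We therefore assume $p\ge1$ and $q\ge0$. At a regular point of the boundary, $p$ and $q$ count the principal curvatures of each sign. Put $n=p+q$. Then $n\le d-1$, with equality when $\Phi$ is nonsingular. Define

$$\tau=\begin{cases}p/2, & q=0,\\[1mm] \dfrac p2+\dfrac{q}{2(p-1)}, & 0<q<p,\\[2mm] (p+1)/2, & q=p.\end{cases} \tag{2}$$

All problems of one type reduce to a *model problem* in $\Re^{n+1}$. Its points are $X=(u,y,z)\in\Re^q\times\Re^p\times\Re$, and its correct label is the sign of

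$$\varphi(X)=z+|u|^2-|y|^2 .$$

Let $\Omega=\{|u|,|y|,|z|\le2\}$. We write $\mathrm{err}$ for the volume of the part of $\Omega$ that a rule mislabels, and $|E|$ for the volume of a set $E$.

Constants $C,c>0$ may change from line to line. They depend only on the problem, and in the model problem only on $n$. We write $a\approx b$ for $cb\le a\le Cb$.

*Lemma III.1:*

(a) Let $\mathcal U$ be a neighborhood of a zero of $\varphi$. Suppose that for all small $\varepsilon$ a tree with $l(\varepsilon)$ leaves and depth $D(\varepsilon)$ is correct on $\mathcal U\cap\{|\varphi|>C\varepsilon\}$. Then, for every $g$ of type $(p,q)$, a tree with $O(l(\varepsilon))$ leaves and depth $D(\varepsilon)+O(1)$ returns $\operatorname{sign}g(x)$ whenever

$$|g(x)|>C'\varepsilon(1+|x|^2). \tag{3}$$

(b) A rule that agrees with $v^*$ on the set (3) has excess risk $O(\varepsilon^2)$.

(c) A tree, or a labeled convex partition, with excess risk $\mathcal E$ yields one for the model problem with $\mathrm{err}\le C\sqrt{\mathcal E}$. The number of cells and the depth do not increase.

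The proof is in Appendix II.

## IV. Bounds on the Generalization Error of Trees

### A. Upper Bound on Approximation Error

*Theorem IV.1:* The hypothesis of Lemma III.1(a) holds with $l(\varepsilon)=O(\varepsilon^{-\tau})$. It also holds with $l(\varepsilon)=O(\varepsilon^{-n/2})$ and $D(\varepsilon)=O(\ln(1/\varepsilon))$.

*Proof:* For the second claim, split the $(u,y)$-space near the origin into cubes of side $\sqrt\varepsilon$ by a balanced tree. Over each cube, cut once along a tangent hyperplane. The first claim has two cases.

*Case $q<p$.* Work on $|u|,|y|\le1$. Put $T=\varepsilon^{-q/(2(p-1))}$, with $T=1$ if $q=0$, and put $h=T\sqrt\varepsilon\le1$. Split the $y$-space into $O(h^{-p})$ cubes of diameter at most $h$. Over the cube with center $y_0$,

$$\varphi=z'+|u|^2-|y'|^2,\qquad y'=y-y_0,\quad z'=z-2y_0\cdot y+|y_0|^2 .$$

Take a $\sqrt\varepsilon$-net $\Xi$ of the unit ball of $\Re^q$, of size $O(\varepsilon^{-q/2})$. Take a set $\Theta$ of $O(T^{p-1})$ unit vectors such that every direction in $\Re^p$ is within angle $1/T$ of one of them. For $t=\lceil T^2\rceil\varepsilon,\dots,2\varepsilon,\varepsilon$, run the following round of a decision list.

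1. For each $\xi\in\Xi$, output $+1$ if $z'+2\xi\cdot u-|\xi|^2>t$.
2. For each $\theta\in\Theta$, output $-1$ if $\theta\cdot y'>\sqrt{t-\varepsilon}$.

We claim that a point entering round $t$ has $|y'|^2\le t+\varepsilon$. This is true in the first round. If step 1 gives an output, then $z'+|u|^2>t$, so $\varphi>-\varepsilon$. Otherwise $z'+|u|^2\le t+\varepsilon$. If step 2 now gives an output, then $|y'|^2>t-\varepsilon$, so $\varphi<2\varepsilon$. Otherwise $|y'|^2\le t-\varepsilon+h^2/T^2=t$, which is the claim for the next round.

Points that survive the last round have $\varphi\le2\varepsilon$ and receive $-1$. The number of leaves is

$$O\big(h^{-p}\,T^2(\varepsilon^{-q/2}+T^{p-1})\big)=O(\varepsilon^{-p/2}T)=O(\varepsilon^{-\tau}).$$

*Case $q=p$.* Work on $0.9\le|u|,|y|\le1.1$ and $|z|\le0.1$. For $1\le t\le3$ put

$$a_t=\tfrac12(t+z/t),\qquad b_t=\tfrac12(t-z/t).$$

These are positive, affine in $z$, and 1-Lipschitz in $t$. Since $a_t^2-b_t^2=z$,

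$$\varphi=(|u|^2-b_t^2)-(|y|^2-a_t^2).$$

Let $\Theta$ be an angular $\sqrt\varepsilon$-net of the unit sphere of $\Re^p$. For $t=3,3-\varepsilon,\dots$, while $t\ge1$, output $+1$ if some $\theta\in\Theta$ has $\theta\cdot u>b_t$. Otherwise output $-1$ if some $\theta\in\Theta$ has $\theta\cdot y>a_t$.

A point that survives round $t$ has $|u|\le b_t+\varepsilon$ and $|y|\le a_t+\varepsilon$. Hence every point entering round $t$ has $|u|\le b_t+2\varepsilon$ and $|y|\le a_t+2\varepsilon$. An output $+1$ then implies $\varphi\ge-C\varepsilon$, and an output $-1$ implies $\varphi\le C\varepsilon$. No point survives the last round, where $b_t+\varepsilon<0.9$. The list has $O(\varepsilon^{-1}\varepsilon^{-(p-1)/2})$ leaves. ∎

### B. Lower Bound on Approximation Error

Let $W=\{|u|,|y|\le1,\ -\varepsilon\le\varphi\le0\}$. This layer has volume $|W|\approx\varepsilon$. We begin with the classical bound, which uses only the convexity of the cells.

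*Proposition IV.2:* A labeled partition into $K$ convex cells has $\mathrm{err}\ge cK^{-2/p}$.

*Proof:* Fix $u$ with $|u|\le1$, and measure volumes in this slice. Let $A$ be a cell labeled $-1$, and fix $X_0\in A\cap W$. If $X\in A\cap W$ and $|y-y_0|>2\sqrt\varepsilon$, then $(X+X_0)/2$ lies in $A$ and has $\varphi>0$. Therefore

$$|A\cap W|\le C\varepsilon^{1+p/2}+2^{p+1}\mathrm{err}(A),$$

where $\mathrm{err}(A)$ is the mislabeled volume in $A$. Sum over the cells and integrate over $u$. The part of $W$ labeled $+1$ is itself mislabeled, so $c\varepsilon\le CK\varepsilon^{1+p/2}+C\,\mathrm{err}$. Take $\varepsilon$ to be a small multiple of $K^{-2/p}$. ∎

Now let $q\ge1$, let $\varepsilon$ be small, and put $L=\ln(1/\varepsilon)$. Consider a tree with $\mathrm{err}\le\varepsilon/L^3$. Its *gain* over the classical construction is

$$G=\varepsilon^{-n/2}/l .$$

Below, $C_0$ is a sufficiently large constant depending on $n$. We write $a\preceq b$ if $a\le L^Cb$ for small $\varepsilon$, where $C$ depends on $n$ but not on $C_0$. All the sets that we construct are semialgebraic.

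The next two lemmas are proved in Appendix II. The first assigns to many points of $W$ a cut that bounds their leaf close to them.

*Lemma IV.3:* Suppose $G\ge L^{C_0}$. There are a family $\mathcal A$ of leaves, sets $S_A\subseteq A\cap W$ for $A\in\mathcal A$, and for each $X\in S_A$ an ancestor $\nu(X)$ of $A$, called its *exit node*, with these properties.

(i) $\sum_A|S_A|\succeq\varepsilon$, and $|S_A|\succeq\varepsilon^{1+n/2}G$ for each $A$.

(ii) The points of $S_A$ with any one exit node have volume $\preceq\varepsilon^{1+n/2}$.

The second lemma limits the reuse of these cuts. Write $(t)_+=\max(t,0)$.

*Lemma IV.4:* Suppose $G\ge L^{C_0}\varepsilon^{-(q-1)/2}$. The objects in Lemma IV.3 can be chosen so that the following also holds. Every semialgebraic $S\subseteq S_A$ with $|S|\ge|S_A|/L^2$ has a subset $S'$ with $|S'|\ge|S|/2$ and

$$|Z|\preceq \#\nu(S')\;\varepsilon^{1+n/2}\,\big(\varepsilon^{-q/2}/G\big)^{(p-2)_+}. \tag{4}$$

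Here $Z$ consists of the points $X'\in S_{A'}$ with $\nu(X')\in\nu(S')$, where $A'$ ranges over the leaves in $\mathcal A$ that descend from the same child as $A$ at every node of $\nu(S)$.

*Theorem IV.5:* If $q\ge1$ and $\mathrm{err}\le\varepsilon/L^3$, then $l\succeq\varepsilon^{-\tau}$ and $lD\succeq\varepsilon^{-n/2}$.

*Proof:* The second claim says that $D\succeq G$. It is trivial if $G<L^{C_0}$. Otherwise Lemma IV.3 gives a leaf with $\succeq G$ distinct ancestors. Here, and in the conclusion of the theorem, the fixed exponent $C_0$ is absorbed into the notation.

For the first claim, if $G<L^{C_0}\varepsilon^{-(q-1)/2}$ then $l\succeq\varepsilon^{-(p+1)/2}\ge\varepsilon^{-\tau}$. So assume that Lemma IV.4 applies.

At each internal node, call a child with the most descendant leaves *heavy* and the other child *light*. The edges to heavy children form disjoint heavy paths. The route from the root to a leaf $A$ passes to a light child at most $\log_2l=O(L)$ times. By Lemma IV.3, the nodes where it does so are exit nodes for at most half of $S_A$. Hence there are a heavy path $H(A)$ and a set $S_A^0\subseteq S_A$, with $|S_A^0|\ge c|S_A|/L$, all of whose exit nodes lie on $H(A)$ and send $A$ to the heavy child.

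For each heavy path $H$, process the leaves with $H(A)=H$ in the order in which their routes leave $H$, breaking ties arbitrarily. Initially no node is marked. At the turn of $A$, let $S$ be the part of $S_A^0$ whose exit nodes are unmarked. If $|S|\ge|S_A^0|/2$, apply Lemma IV.4 and mark $\nu(S')$. Otherwise do nothing. In either case, at least a quarter of $S_A^0$ has marked exit nodes after the turn.

Suppose the exit node of $X'\in S_{A'}^0$ is marked by the end of the turn of $A'$, and that it was marked at the turn of $A$. Then $A'$ leaves $H$ no earlier than $A$. It therefore takes the heavy child at every node of the set $\nu(S)$ used by $A$. Thus $X'$ belongs to the set $Z$ of that turn.

Each node is marked at most once, so summing (4) gives

$$\varepsilon\preceq\sum_A|S_A^0|\le4\sum|Z|\preceq l\,\varepsilon^{1+n/2}\big(\varepsilon^{-q/2}/G\big)^{(p-2)_+}.$$

That is, $G\preceq(\varepsilon^{-q/2}/G)^{(p-2)_+}$. If $p\le2$, then $G\preceq1$ and $l\succeq\varepsilon^{-n/2}$. If $p\ge3$, then $G^{p-1}\preceq\varepsilon^{-q(p-2)/2}$, and so

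$$l\succeq\varepsilon^{-p/2-q/(2(p-1))}.$$

Both exponents are at least $\tau$. ∎

### C. Bound on Estimation Error

Let $v_{l,m}$ minimize the training error over $\mathcal T_l$ on $m\ge2$ independent samples. There are at most $4^l$ tree shapes and $2^l$ leaf labelings, and each test splits $m$ points in $O(m^{d+1})$ ways. So $\mathcal T_l$ labels $m$ points in at most $(Cm^{d+1})^l$ ways. By the Vapnik–Chervonenkis inequality (Appendix I), with probability at least $1-\kappa$,

$$R[v_{l,m}]-\inf_{v\in\mathcal T_l}R[v]\le C\left(\frac{l\ln m+\ln(1/\kappa)}m\right)^{1/2}. \tag{5}$$

### D. The Main Theorem

*Theorem IV.6:* Fix a Gaussian problem of type $(p,q)$, with $p\ge1$ and $p\ge q\ge0$. Let $n=p+q$, and let $\tau$ be given by (2). There is a constant $C$ such that the following hold for all sufficiently large $l$.

(a) The approximation error satisfies

$$l^{-2/\tau}(\ln l)^{-C}\le\inf_{v\in\mathcal T_l}\mathcal E[v]\le C\,l^{-2/\tau}. \tag{6}$$

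(b) Every tree with $l$ leaves and depth $D$ has $\mathcal E\ge(lD)^{-4/n}(\ln l)^{-C}$. Some tree in $\mathcal T_l$ of depth at most $C\ln l$ has $\mathcal E\le C\,l^{-4/n}$.

(c) With probability at least $1-\kappa$,

$$\mathcal E[v_{l,m}]\le C\,l^{-2/\tau}+C\left(\frac{l\ln m+\ln(1/\kappa)}m\right)^{1/2}.$$

*Proof:* The upper bounds in (a) and (b) follow from Theorem IV.1 and Lemma III.1(a), (b). For $q=0$, the lower bounds follow from Proposition IV.2 and Lemma III.1(c).

For $q\ge1$, take $\varepsilon=l^{-1/\tau}(\ln l)^{-C'}$ with $C'$ so large that the first conclusion of Theorem IV.5 fails. Then $\mathrm{err}>\varepsilon/L^3$, and Lemma III.1(c) gives the lower bound in (a). For (b), argue in the same way with $\varepsilon=(lD)^{-2/n}(\ln l)^{-C'}$. Part (c) follows from (5) and (6). ∎

## V. Implications of the Theorem

### A. When Do Trees Beat the Classical Rate?

By (2), $\tau<n/2$ exactly when $q\ge1$ and $n\ge4$. This is first possible with five features. The table lists the exponent $r$ for which the best excess risk is $(\text{number of cells})^{-r+o(1)}$. The last column is proved in Section VI.

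| Type | Least $d$ | Trees of logarithmic depth | All trees | Vnets with biases |
|---|---|---|---|---|
| $(1,1)$ | 3 | $2$ | $2$ | $4$ |
| $(2,1)$ | 4 | $4/3$ | $4/3$ | $2$ |
| $(2,2)$ | 5 | $1$ | $4/3$ | $2$ |
| $(3,1)$ | 5 | $1$ | $8/7$ | $4/3$ |
| $(p,p)$ | $2p+1$ | $2/p$ | $4/(p+1)$ | $4/p$ |

### B. Optimal Trees Are Deep

If a tree attains the upper bound in (6), part (b) of the theorem forces

$$D\ge l^{\,n/(2\tau)-1}(\ln l)^{-C}.$$

Whenever $q\ge1$ and $n\ge4$, the optimal depth is therefore polynomial in the size. The logarithmic depth suggested by the upper bounds of [1] is then suboptimal for approximation.

### C. Growth Rate of $l$

The choice $l\approx(m/\ln m)^{\tau/(\tau+4)}$ balances the terms in Theorem IV.6(c). For fixed confidence it gives excess risk $O((\ln m/m)^{2/(\tau+4)})$. We do not claim that this dependence on $m$ is optimal. The lower bound in (6), however, holds for every learning algorithm and every sample size.

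### D. Boundaries That Are Not Quadrics

*Corollary V.1:* Let $F$ be $C^3$ near $[0,1]^d$, with $\nabla F\ne0$ on $\{F=0\}$. Suppose this surface everywhere has $p$ principal curvatures of one sign and $q\le p$ of the other, with $n=p+q=d-1\ge1$. Then a tree with $O(\varepsilon^{-(n+\tau)/3})$ leaves agrees with $\operatorname{sign}F$ on the cube outside a set of volume $O(\varepsilon)$. The exponent is below $n/2$ whenever $q\ge1$ and $d\ge5$.

*Proof:* Subdivide dyadically along the surface down to side $h\approx\varepsilon^{1/3}$. This takes $O(h^{-n})$ leaves. In a terminal cube that meets the surface, an affine change of bounded distortion makes the surface a graph over $|u|,|y|\le Ch$ that is within $O(h^3)$ of $\{\varphi=0\}$. Two cuts dispose of the region $|z|>Ch^2$.

Rescale to $(u/h,y/h,z/h^2)$, and apply Theorem IV.1 and Lemma III.1(a) with $g=\varphi$ and accuracy $h$. This uses $O(h^{-\tau})$ leaves per cube. Errors occur only within $O(h^3)$ of the surface. ∎

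## VI. Bound on the Approximation Error of Vnets

*Theorem VI.1:* On a Gaussian problem of type $(p,q)$, with $p\ge1$ and $p\ge q\ge0$, the infimum of the excess risk over Vnets with biases and $K$ Vcenters is $\approx K^{-4/p}$. For each such type there is a Gaussian problem on which the same holds without biases.

*Proof:* The lower bounds follow from Proposition IV.2 and Lemma III.1(c).

Write $g=|U|^2-|Y|^2$ with affine maps $U$ into $\Re^{q+1}$ and $Y$ into $\Re^{p+1}$. Give label $+1$ to the scores $\theta\cdot U(x)$ and label $-1$ to the scores $\theta'\cdot Y(x)$, where $\theta$ and $\theta'$ run over $\sqrt\varepsilon$-nets of the two unit spheres. There are $O(\varepsilon^{-p/2})$ scores. The largest scores of the two labels are within a factor $1-O(\varepsilon)$ of $|U|$ and $|Y|$. So the largest score has the correct label on the set (3). Maximizing affine scores is the same as minimizing expressions $|x-c_i|^2+b_i$. Lemma III.1(b) completes the first claim.

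For the second claim, take independent Gaussian features $(u,y,z)$ as follows.

- In class $+1$, the coordinates of $u$ have variance $1$, those of $y$ have variance $1/2$, and $z\sim N(1,1)$.
- In class $-1$, the two variances are exchanged and $z\sim N(-1,1)$.

In both classes $u$ and $y$ are centered. For suitable priors, $2g=|u|^2-|y|^2+4z$. The boundary is the familiar bisector of two skew flats.

Put positive Vcenters at $(\xi,0,1)$ and negative ones at $(0,\xi',-1)$. Let every coordinate of $\xi$ and $\xi'$ range over $\tan(j\pi/2k)$, $|j|<k$. Then $K=O(k^p)$, and each real $t$ is within $C(1+t^2)/k$ of one of these values. The difference of the two nearest squared distances is therefore

$$2g+O\big(k^{-2}(1+|u|^2+|y|^2)^2\big).$$

Integrating (1) over $z$ first gives excess risk $O(k^{-4})$. ∎

Since $\tau>p/2$ whenever $q\ge1$, trees need polynomially more cells than these Vnets on every saddle-shaped Gaussian boundary. For $q=0$ the two exponents agree.

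## VII. Discussion

The bounds in (6) differ by a power of $\ln l$. Their constants depend on the problem, including its dimension. The upper bounds are explicit once the Gaussian parameters are known, but they say nothing about the trees that greedy induction produces.

The lower bound uses the projective symmetry of quadrics. We have not extended it to general smooth boundaries, and we do not claim that Corollary V.1 is sharp. We also have not determined the rate of Vnets without biases on a general Gaussian problem.

## VIII. Summary

For two Gaussian classes, the approximation exponent of oblique trees depends only on the numbers of positive and negative eigenvalues of the homogenized discriminant, and it is given by (2) and (6). On saddle-shaped boundaries it is strictly worse than that of Vnets with biases. If such a boundary has at least four curved directions, it is strictly better than that of trees of logarithmic depth.

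## Appendix I: Some Definitions and Results

### A. Standard Facts

For a convex body $\mathcal K\subset\Re^k$ we use the following facts, with constants depending only on $k$.

- A slab whose width is a fraction $t$ of the width of $\mathcal K$ in that direction contains at most a fraction $kt$ of its volume.
- $\mathcal K$ contains a simplex of volume at least $c|\mathcal K|$.
- There is a centered ellipsoid $\mathcal J$ with $\mathcal J\subseteq\mathcal K-\mathcal K\subseteq\sqrt k\,\mathcal J$ and $|\mathcal J|\le C|\mathcal K|$.

The first follows by taking cones over the largest parallel section. The other two follow from John's theorem [18].

The Vapnik–Chervonenkis inequality [19, Th. 12.6] concerns a class that labels $m$ points in at most $\Pi(m)$ ways. It states that the largest deviation between true and empirical risk exceeds $t$ with probability at most $8\Pi(m)e^{-mt^2/32}$.

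### B. Two Elementary Lemmas

*Lemma A.1:* Let $\mathcal D$ be a semialgebraic subset of a box $Q$. Fix a coordinate direction in which $Q$ has side at least $h$, and let $M\ge1$. Outside a set of volume at most $4|Q|/M$, every point of $\mathcal D$ has points of $\mathcal D$ on both sides of it in this direction, at distances in $[h/M,h]$.

*Proof:* Cut each line in this direction into equal intervals of length between $h/2$ and $h$. In each interval $I$, discard the points of $\mathcal D$ within $h/M$ of $\inf(\mathcal D\cap I)$ or $\sup(\mathcal D\cap I)$. □

*Lemma A.2:* Let $F$ be continuous on a closed ball of radius $r$ in $\Re^p$, with $F(w)-|w|^2/2$ convex. Then $\{|F|\le\delta\}$ has volume at most $C\delta r^{p-2}$ if $p\ge2$, and at most $C\sqrt\delta$ if $p=1$.

*Proof:* Along a ray from the minimizer of $F$ on the ball, the derivative of $F$ at distance $t$ is at least $t$. So $\int t\,dt\le2\delta$ over the part of the ray where $|F|\le\delta$. Integrate in polar coordinates. □

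## Appendix II: Proofs of Lemmas III.1, IV.3, and IV.4

*Proof of Lemma III.1:* (a) Let $V=\Re^{d+1}/\ker\Phi$, and let $X_0$ be the given zero of $\varphi$. By Witt's theorem, for each nonzero null vector $\xi\in V$ there are linear coordinates $(e,u,y,z)$ in which

$$\Phi=ez+|u|^2-|y|^2,\qquad \xi=(1,X_0).$$

On a conical neighborhood of $\xi$ we have $e>0$, $(u,y,z)/e\in\mathcal U$, and $\Phi=e^2\varphi((u,y,z)/e)$. There an affine test on $(u,y,z)/e$ is a linear test on $V$, and hence an affine test on $x$.

By compactness of the unit sphere, a fixed tree cuts $V$ into cones, each of which, apart from the origin, lies in such a neighborhood or has $\Phi$ of constant sign. Attach the given tree to each cone of the first kind, and a label to each of the others.

(b) Project $(1,x)$ radially to the unit sphere. The measure $(1+|x|^2)\,dP_X$ has bounded density there, because of the Gaussian tails. The subset $\{|\Phi|\le C'\varepsilon\}$ of the sphere has measure $O(\varepsilon)$. To see this, write $\Phi=|U|^2-|Y|^2$ on the unit ball and fix all coordinates but $Y$. Then $Y$ lies in a shell of volume $O(\varepsilon)$, as $p+1\ge2$. Now use (1) and $\tanh t\le t$.

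(c) The null vectors outside $\ker\Phi$ span $\Re^{d+1}$, so one of them has the form $(1,x_0)$. Choose coordinates $(e,u,y,z,k)$ with $\Phi=ez+|u|^2-|y|^2$ in which this vector is $(1,0,0,0,0)$.

For small fixed $\theta>0$, map $(u,y,z,k)$ to $(1,\theta u,\theta y,\theta^2z,\theta k)$, and project radially to the feature space. This is a projective diffeomorphism of $\Omega\times[-1,1]^{d-n-1}$ onto a compact neighborhood of $x_0$. It preserves half-spaces and convexity, and it turns $g$ into $\varphi$ times a factor $\approx1$.

By (1), on some slice $k=\text{const}$ the integral of $|\varphi|$ over the mislabeled set is at most $C\mathcal E$. This integral is at least $c\,\mathrm{err}^2$, because $|\Omega\cap\{|\varphi|\le t\}|\le Ct$. □

*Proof of Lemma IV.3:* Identify $X$ with $(1,X)\in\Re^{n+2}$, and call the first coordinate $e$. Let $B$ be the symmetric bilinear form of $ez+|u|^2-|y|^2$, so that $B(X,X)=\varphi(X)$.

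*Step 1: Selecting leaves.* Leaves labeled $-1$ cover all of $W$ except for volume $\varepsilon/L^3$. Discard those with $|A\cap W|<\varepsilon/(Ll)$ or $\mathrm{err}(A)>|A\cap W|/L^2$. This loses volume at most $2\varepsilon/L$.

For each remaining leaf start with $E=A\cap W$. While some slab contains at least a fraction $1-1/L$ of $E$ but at most half the volume of its convex hull, replace $E$ by its part in that slab. The hull has volume at least $|E|$, and initially $|E|\ge\varepsilon^{1+n/2}/L$. So the process stops after $O(L)$ steps, with a set $E_A$ satisfying $|E_A|\ge c|A\cap W|$.

Let $\mathcal K=\mathcal K_A$ be the closed convex hull of $E_A$, and put

$$\eta=\max_{\mathcal K}|\varphi|,\qquad\delta=\varepsilon/\eta,\qquad G_A=|E_A|/\varepsilon^{1+n/2}\ge cG/L .$$

Polarization gives $|B|\le3\eta$ on $\mathcal K\times\mathcal K$. The Gram determinant, with respect to $B$, of the vertices of a largest simplex in $\mathcal K$ then gives $|\mathcal K|\le C\eta^{1+n/2}$. Hence $\delta^{1+n/2}\le C/G_A$, and so $c\varepsilon\le\delta\le1/L$.

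The hulls have disjoint interiors, and $\mathcal K_A\subseteq\Omega\cap\{|\varphi|\le\eta_A\}$. Grouping the $\eta_A$ dyadically gives $\sum_A|\mathcal K_A|/\eta_A\le CL$. After a further loss of volume $C\varepsilon/L$, every remaining leaf therefore satisfies

$$|\mathcal K|\le L^2|E_A|/\delta. \tag{7}$$

We still have $\sum_A|E_A|\ge c\varepsilon$.

*Step 2: Exit nodes.* For any fixed $c_*>0$ and small $\varepsilon$, we have $\varphi<c_*\eta$ on $\mathcal K$. Otherwise, as $|B|\le3\eta$, a copy of $\mathcal K$ shrunk by a constant factor toward a maximizer would lie in $\{\varphi>0\}$. This would give $\mathrm{err}(A)\ge c|E_A|$, contrary to Step 1.

So some $o\in\mathcal K$ has $\varphi(o)=-\eta$. Put $\rho(X)=-B(X,o)/\eta$. Then $\rho(o)=1$ and $|\rho|\le3$ on $\mathcal K$. For a small constant $c_1$, the slab $|\rho|\le c_1$ contains at most half of $\mathcal K$. By the stopping rule, at least a fraction $1/L$ of $E_A$ lies outside it.

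No $X\in E_A$ has $\rho(X)<-c_1$. For such a point,

$$\varphi((1-t)X+to)\ge-\varepsilon+2t(1-t)c_1\eta-t^2\eta,$$

which is at least $c\eta$ for $t=c_1/2$. We retain the points with $\rho>c_1$.

For a retained $X$ put $X^+=X+C_1\delta(X-o)$. If the constant $C_1$ is large, expanding $\varphi$ in the same way gives $\varphi(X^+)>0$. Also $X^+\in\Omega$. The map $X\mapsto X^+$ expands volume, so the points with $X^+\in\overline A$ have volume at most $\mathrm{err}(A)$. Discard them.

For each other point, choose an ancestor $\nu(X)$ whose cut strictly excludes $X^+$. Let $\psi$ be the affine function of this cut, with unit gradient and $\psi\ge0$ on $A$. From $\psi(X^+)<0$ we get

$$0\le\psi(X)<C_1\delta\,\psi(o). \tag{8}$$

Points with $\delta\psi(o)<\varepsilon^{n+2}$ lie within $C_1\varepsilon^{n+2}$ of one of fewer than $l$ hyperplanes. Their volume is $O(\varepsilon^{2+n/2})$, and we discard them. The other values of $\delta\psi(o)$ fall into $O(L)$ dyadic ranges. Keep the range of largest volume within each leaf, and then keep the leaves belonging to the range of largest total volume. These leaves form $\mathcal A$. There is now one number $\zeta$ such that

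$$\zeta\le\delta_A\,\psi(o_A)<2\zeta \tag{9}$$

for all retained points of all leaves in $\mathcal A$. Each leaf retains volume $\succeq|E_A|$, and the total is $\succeq\varepsilon$.

*Step 3: Coordinates adapted to a leaf.* Use linear coordinates $(\rho,a,b)\in\Re\times\Re^{q+1}\times\Re^p$ in which $o=(1,0,0)$ and

$$B(X,X)/\eta=|a|^2-|b|^2-\rho^2. \tag{10}$$

The coordinate change has determinant $\approx\eta^{-1-n/2}$ in absolute value. Comparing the volumes of cones with apex $0$ gives the following conversion rule. If one of $\rho$, $a_0$, $|a|$ is $\approx1$ on a subset of $\{e=1\}$, then radial projection to the surface where that quantity equals $1$ multiplies its volume by $\approx\eta^{-1-n/2}$.

Project $\mathcal K\cap\{\rho\ge c_1\}$ to $\rho=1$. We obtain a convex set $\mathcal K'$ of pairs $(a,b)$ that contains $0$. By (7), $|\mathcal K'|\preceq\delta^{n/2}G_A$. Take the ellipsoid $\mathcal J$ of Appendix I for $\mathcal K'$. By simultaneous diagonalization we can choose the coordinates so that (10) holds and $\mathcal J$ has semiaxes $\alpha_0,\dots,\alpha_q,\beta_1,\dots,\beta_p$ along the coordinate axes.

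Both $B/\eta$ and $e$ are bounded on $\mathcal K'-\mathcal K'\supseteq\mathcal J$. Hence all semiaxes are at most $C$, and the coefficient of $a_i$ in $e$ is at most $C/\alpha_i$ in absolute value. Moreover, $e=2B(\cdot,\xi)$ for the null vector $\xi$ along the $z$-axis. Its coefficients therefore satisfy $e_\rho^2+|e_b|^2=|e_a|^2$, and

$$\|e\|\le C/\min_i\alpha_i. \tag{11}$$

At a retained point $|a|^2\ge\rho^2-\delta\ge c$. After keeping a constant fraction of the points, relabeling, and changing a sign, we may assume $a_0\approx1$. In particular $\alpha_0\approx1$. Put

$$s=(a_1,\dots,a_q)/a_0,\qquad w=b/a_0,\qquad h=\rho/a_0 .$$

The retained points have $(s,w)$ in a centered box $Q$ with half-sides $C\alpha_i$ $(i\ge1)$ and $C\beta_j$. They satisfy

$$h=f(s,w)+O(\delta),\qquad f(s,w)=\sqrt{1+|s|^2-|w|^2}\approx1 .$$

In these coordinates their volume is $\succeq\delta^{1+n/2}G_A$, while each fiber over $Q$ has length $O(\delta)$. Let $\mathcal D\subseteq Q$ be their projection. It follows that

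$$\delta^{n/2}G_A\preceq|\mathcal D|\le|Q|\preceq\delta^{n/2}G_A. \tag{12}$$

Write the cut at $\nu(X)$ as $\psi=\psi(o)\,(\rho-\lambda_X(a,b))$, where $\lambda_X(a,b)=\gamma\cdot a+k\cdot b$. Since $\psi\ge0$ on $A$, and by (8),

$$\lambda_X(1,s,w)\le f(s,w)+C\delta\ \text{ on }\mathcal D,\qquad \lambda_X(1,s,w)\ge f(s,w)-C\delta\ \text{ at }X. \tag{13}$$

*Step 4: Slopes of the cuts.* Along a line parallel to a $w_j$-axis, $f''\le-c$. By (13) at the middle point, such a line cannot contain three points of $\mathcal D$ with both gaps larger than $C\sqrt\delta$. So it meets $\mathcal D$ in length $O(\sqrt\delta)$, and (12) gives

$$\beta_j\preceq\sqrt\delta\quad\text{for all }j. \tag{14}$$

Thus $|f-f_0|\preceq\delta$ on $\mathcal D$, where $f_0(s)=\sqrt{1+|s|^2}$.

Let $M$ be a large power of $L$, independent of $C_0$. Call $i\ge1$ *long* if $\alpha_i\ge M\sqrt\delta$. Apply Lemma A.1 to $\mathcal D$ in each $w_j$-direction with length $\beta_j$, and in each long $s_i$-direction with length $M\sqrt\delta$. If $M$ is large enough, the discarded fibers carry at most half of the retained volume. The remaining points form $S_A$, and (i) holds.

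For $X\in S_A$ put $\omega=a/|a|=(1,s)/f_0(s)$, so that $\omega_i=\partial_if_0(s)$ for $i\ge1$. Compare (13) at $X$ with (13) at its neighbors on both sides. This gives

$$|k_j|\preceq\delta/\beta_j\ \text{ for all }j,\qquad|\gamma_i-\omega_i|\preceq\sqrt\delta\ \text{ for long }i. \tag{15}$$

Suppose two points of $S_A$, with coordinates $s$ and $s'$, have the same exit node. For long $i$ we have $|\partial_if_0(s)-\partial_if_0(s')|\preceq\sqrt\delta$. For the other $i$ we have $|s_i-s_i'|\preceq\sqrt\delta$. On bounded sets $f_0$ is smooth and strongly convex, so

$$c|s-s'|^2\le(\nabla f_0(s)-\nabla f_0(s'))\cdot(s-s')\preceq\sqrt\delta\,|s-s'|.$$

Hence, in the coordinates $(s,w,h)$, the points with one exit node have volume

$$\preceq\delta^{1+q/2}\prod_j\beta_j. \tag{16}$$

With (14) and the conversion rule, this proves (ii). □

*Proof of Lemma IV.4:* We keep the preceding construction and work in the coordinates of $A$. Put

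$$T=\max\Big(1,\frac{\sqrt\delta}{\min_j\beta_j}\Big),\qquad N=\prod_{i=1}^q\frac{\alpha_i}{\sqrt\delta},\qquad\alpha=\min_{i\ge1}\alpha_i .$$

By (12) and (14), $G\preceq G_A\preceq N/T$. Each factor of $N$ is at most $C\varepsilon^{-1/2}$. Using the hypothesis on $G$, we obtain

$$T\preceq\varepsilon^{-q/2}/G,\qquad \frac{\alpha}{T\sqrt\delta}\succeq L^{C_0}. \tag{17}$$

In particular, every $i\ge1$ is long.

Choose a power $\Lambda$ of $L$, independent of $C_0$, so large that $S$ has volume at least $\delta|Q|/\Lambda$ in the coordinates $(s,w,h)$, and that every point of $S_A$ satisfies

$$|\gamma\cdot\omega-1|\le\Lambda\delta,\qquad|\gamma-\omega|\le\Lambda\sqrt\delta,\qquad|k|\le\Lambda T\sqrt\delta. \tag{18}$$

The first bound follows from (13), since $|k\cdot w|\preceq\delta$ by (15). The other two follow from the first, from (15), and from $\omega_0\approx1$.

Put $r=\Lambda^2T\sqrt\delta$. By (17), $\alpha\ge\Lambda^5r$ if $C_0$ is large. Apply Lemma A.1 to the projection of $S$. We obtain $S'\subseteq S$ with $|S'|\ge|S|/2$, such that the projection of each point of $S'$ has neighbors from $S$ on both sides in every $s_i$-direction, at distances in $[r,\Lambda^2r]$. By (16),

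$$\#\nu(S')\succeq N. \tag{19}$$

*Step 1: $Z$ lies in a thin tube.* Let $X'=(\rho',a',b')\in Z$, and let $X\in S'$ have the same exit node. The leaf of $X'$ is on the same side as $A$ of every cut in $\nu(S)$. Together with (8) for $X'$ and (9) for both leaves, this gives

$$\lambda_Y(a',b')\le\rho'\le\lambda_X(a',b')+C\delta\qquad\text{for all }Y\in S. \tag{20}$$

Let $\omega$ and $s$ belong to $X$, and write $a'=t\omega+a^\perp$ with $a^\perp\perp\omega$. Since $a_0^\perp=-\sum_{i\ge1}s_ia_i^\perp$ and $s$ is bounded, some $i\ge1$ has $|a_i^\perp|\ge c|a^\perp|$. Let $Y$ be the neighbor of $X$ in direction $s_i$, on the side given by the sign of $a_i^\perp$. Then

$$\omega_Y\cdot a^\perp\ge cr|a^\perp|,\qquad|\omega_Y-\omega|\le C\Lambda^2r .$$

By (18), both $\gamma_Y\cdot\omega$ and $\gamma_X\cdot\omega$ equal $1+O(\Lambda^4r^2)$. Therefore

$$C\delta\ge(\lambda_Y-\lambda_X)(a',b')\ge cr|a^\perp|-C\Lambda^4r^2|t|-\frac{Cr}\Lambda\big(|a^\perp|+|b'|\big).$$

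With $\sigma=\Lambda^4r(1+|t|)$, this yields

$$|a^\perp|\le C\sigma+C|b'|/\Lambda .$$

Next, (18) and (20), with $Y=X$, give $|\rho'-t|\le Cr(\sigma+|b'|)$. Since $X'\in W$, the form (10) is at most $\delta$ in absolute value at $X'$. Hence

$$|b'|^2\le|a^\perp|^2+2|t|\,|\rho'-t|+\delta\le\tfrac12|b'|^2+C\sigma^2+C\sigma|b'| .$$

So $|b'|\le C\sigma$, and

$$X'=t\,(1,\omega,0)+O(\sigma).$$

This estimate also applies to $X$ itself, for which $t=|a|\approx1$. By (11), $\|e\|\sigma\le C(1+|t|)/\Lambda$. From $e(X)=1$ we get $e(1,\omega,0)\approx1$. From $e(X')=1$ we then get $t\approx1$. Consequently

$$|a'|\approx\rho'\approx1,\qquad|b'|\le C\Lambda^4r,\qquad\Big|\frac{a'}{|a'|}-\omega\Big|\le C\Lambda^4r .$$

*Step 2: $Z$ is a thin shell in the tube.* Use the coordinates $(\omega',w',h')=(a',b',\rho')/|a'|$. As $\alpha\ge\Lambda^5r$, the direction $\omega'$ lies in a subset of the unit sphere of measure at most $C\prod_{i\ge1}\alpha_i=C\delta^{q/2}N$.

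By (10) and (20),

$$h'=\sqrt{1-|w'|^2}+O(\delta),\qquad h'=\max_{Y\in S}\lambda_Y(\omega',w')+O(\delta).$$

For fixed $\omega'$, consider

$$F(w')=\max_{Y\in S}\lambda_Y(\omega',w')-\sqrt{1-|w'|^2}$$

on the ball of radius $C\Lambda^4r<1/2$. This function satisfies the hypothesis of Lemma A.2, and $|F|\le C\delta$ on $Z$. So $w'$ lies in a set of volume $\preceq\delta^{p/2}T^{(p-2)_+}$, and then $h'$ lies in an interval of length $O(\delta)$.

In these coordinates $Z$ thus has volume $\preceq\delta^{1+n/2}N\,T^{(p-2)_+}$. The conversion rule gives

$$|Z|\preceq\varepsilon^{1+n/2}N\,T^{(p-2)_+},$$

and (4) follows from (17) and (19). □
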